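\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\I}{\mathcal I}
\newcommand{\D}{\mathcal D}
\newcommand{\bP}{\bar\Phi}
\newcommand{\BJ}{\mathrm{BJ}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}

\title{Worst-Case Efficiency of Optimal Signal-Detection Methods\\ in Finite Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Higher Criticism (HC), Berk-Jones (B-J) and $\phi$-divergence tests attain the same detection boundary as the number $n$ of features grows. In gene-level association studies, however, $n$ is arbitrary and it is the level $\alpha$ that is extreme. For $n$ independent normal statistics, we measure a test by its inflation factor: the largest ratio, over all signal patterns, of the number of subjects it needs to the number needed by the best permutation-invariant test that knows the pattern. Let $L=\log(1/\alpha)$. We prove that the smallest possible factor is $1+\Theta(k\log(2+L/k^3)/L)$ with $k=\min(n,L^{1/3})$, uniformly in $n\ge3$. Thus the price of not knowing the pattern grows with $n$ until $n\asymp L^{1/3}$, and has exact order $L^{-2/3}$ from there on. For $\log n=o(L)$ we also rank the tests in current use, with sharp constants. The factor of HC is asymptotic to $n$. That of B-J is asymptotic to the harmonic number of $\min(n,L/\log n)$, and no supremum-type goodness-of-fit test does better, whatever its boundary or truncation. The same factor is attained by a statistic whose exact p-value is its reciprocal.
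\end{abstract}

\section{Introduction}

Large studies often screen groups of features for signals that are too faint to be found one at a time. The usual tools are Higher Criticism (HC), the Berk-Jones test (B-J) and the $\phi$-divergence tests \cite{DJ,BJ,JW}. All are called optimal because they attain the detection boundary of the sparse normal mixture as the group size $n$ tends to infinity. Zhang, Jin and Wu \cite{ZJW} stressed that a genome-wide association study is a different situation. A gene may have few variants, while the level $\alpha$ is tiny because thousands of genes are tested. They calculated the exact power of a general family of goodness-of-fit (GOF) tests. In their numerical comparisons, HC leads when signals are very few and B-J is steadier across signal patterns.

Their comparison raises two questions: 1) how much must \emph{any} test lose, at given $n$ and $\alpha$, for not knowing the signal pattern, and 2) how much more does the GOF family lose, and which member loses least? This paper answers the first to exact order for all $n\ge3$ and small $\alpha$. It answers the second with the exact constant when $n=\alpha^{-o(1)}$.

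\subsection{Limitations of current results}

Existing optimality theory is of two types. The first lets $n\to\infty$ and locates a detection boundary \cite{Ingster,DJ,JW,CW,LF}. This criterion does not separate the $\phi$-divergence tests, although HC is known to be powerless on the boundary itself \cite{Ditz}.

The second type fixes $n$ and lets $\alpha\to0$. Fisher's combination is then Bahadur optimal \cite{Littell}, and likelihood ratio tests have logarithmic deficiency \cite{Kall}. Bahadur efficiencies of more recent combination methods are studied in \cite{Fang}. These results are not uniform in $n$. Finite-sample algorithms and approximations \cite{ZJW,LS,Mosc} do not fill the gap, since they evaluate one test under one distribution at a time.

\subsection{Our contribution}

The contribution has two parts. First, Theorem \ref{thm:all} gives matching upper and lower bounds for the loss of the best test. They show a transition at $n\asymp(\log1/\alpha)^{1/3}$, beyond which more features do not change the order of the loss. Our benchmark is the testing version of the permutation-invariant oracle of compound decision theory \cite{Robbins,GR,HN}.

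Second, Theorems \ref{thm:gof} and \ref{thm:phi} turn the observed robustness of B-J into a minimax property. B-J is asymptotically best in the whole GOF family, and is the only $\phi$-divergence test with this property. For fixed $n$, the factors of individual tests can be obtained from Bahadur slopes. The point here is to optimize over all boundaries and to let $n$ grow. Theorem \ref{thm:closed} gives an equally efficient member of the family that needs no p-value calculation.

Section \ref{sec:form} formulates the problem and outlines the strategy. Section \ref{sec:res} states the results, and Section \ref{sec:disc} discusses their scope. The Appendix contains all proofs.

\section{Problem Formulation and General Strategy}\label{sec:form}

\subsection{Background on Signal-Detection Tests}

We observe $X\sim N(\theta,I_n)$ and test $H_0:\theta=0$. The normal mixture alternative, conditioned on which features carry a signal, is the case where all nonzero $\theta_i$ are equal. We allow any $\theta\in[0,\infty)^n$. Let $p_{(1)}\le\dots\le p_{(n)}$ be the ordered p-values $p_i=\bP(X_i)$, where $\bP=1-\Phi$.

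A \emph{GOF test} is a test with rejection region $\bigcup_i\{p_{(i)}\in A_i\}$ for some Borel sets $A_i$. This covers every statistic of the family in \cite{ZJW}, with any truncation of the indices or the p-values. The $\phi$-divergence test of order $s$ uses
\[
K_s(x,y)=\frac{1-x^sy^{1-s}-(1-x)^s(1-y)^{1-s}}{s(1-s)},
\]
defined by continuity at $s=0,1$. It rejects when $\max\{K_s(i/n,p_{(i)}):p_{(i)}<i/n\}$ exceeds its exact critical value. An empty maximum is zero, and $i=n$ is omitted if $s\le0$. The orders $2,1,0,-1$ give $HC^{2004}$, B-J, reverse B-J and $HC^{2008}$. We write
\[
\BJ=\max\{nK_1(i/n,p_{(i)}):p_{(i)}<i/n\}.
\]

\subsection{Study Formulation}

Call a test \emph{symmetric} if it is invariant under permutations of the features. The power of such a test $\psi$ is $E_0[\psi\Lambda_\theta]$, where
\[
\Lambda_\theta(x)=\frac1{n!}\sum_\pi\exp\{\langle\pi\theta,x\rangle-\|\theta\|^2/2\}
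\]
and $\pi$ runs over permutations. So the largest power $\pi^*(\theta)$ of a symmetric level-$\alpha$ test is attained by rejecting for large $\Lambda_\theta$. This oracle knows the number and sizes of the signals, but not their positions.

Fix a target power $\beta\in(0,1)$ and let $\D=\{\theta\in[0,\infty)^n:\pi^*(\theta)\ge\beta\}$. The \emph{inflation factor} of a test $\psi$ is
\begin{equation}\label{eq:def}
\I(\psi)=\inf\{c^2:\ c>0,\ E_{c\theta}\psi\ge\beta\text{ for all }\theta\in\D\}.
\end{equation}
If the $X_i$ are z-scores computed from $N$ subjects, then $\theta$ is proportional to $\sqrt N$. Hence $\I(\psi)$ is the worst-case ratio of the number of subjects needed by $\psi$ to that needed by the oracle. Let $\I_n^*$ be its infimum over all level-$\alpha$ tests.

\subsection{Proof Strategy}

Write $L=\log(1/\alpha)$. Suppose that a test must hedge among $e^B$ distinguishable patterns. This costs a factor $e^B$ in level, which is recovered by multiplying the number of subjects by about $1+B/L$. A vector of squared norm about $L$ can have about $L^{1/3}$ coordinates at unit distance from each other. This suggests $B\asymp L^{1/3}$. For very large $n$ such coordinates are hidden by the noise, and the lower bound uses $L^{1/3}$ sparse mixture components instead.

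The main work is to show that no $n$ allows a larger $B$. Extra subjects can be spent on Ornstein-Uhlenbeck smoothing for a time $\delta$. Smoothing alone leaves about $1/\delta$ Hermite modes, which would only lead to the order $L^{-1/2}$. We show that the square roots of the relevant mixture densities are smooth on the unit scale outside a zone of bounded width. This reduces $1/\delta$ to $\delta^{-1/2}$, and the balance $\delta L=\delta^{-1/2}$ gives $\delta=L^{-2/3}$.

The following notation is used throughout.
\begin{itemize}
\item[\textit{(N1)}] $L=\log(1/\alpha)$, $R=L^{1/3}$, $z_\alpha=\bP^{-1}(\alpha)$ and $\zeta=\Phi^{-1}(\beta)$.
\item[\textit{(N2)}] $H_m=\sum_{i\le m}1/i$.
\item[\textit{(N3)}] $\varphi_\mu$ is the $N(\mu,1)$ density, $\varphi=\varphi_0$, and $Z$ is a standard normal vector.
\item[\textit{(N4)}] $T_tg(x)=Eg(e^{-t}x+\sqrt{1-e^{-2t}}Z)$. Thus $E_{e^t\theta}T_tg=E_\theta g$.
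\item[\textit{(N5)}] $h_m(\lambda)$ is the coefficient of $z^m$ in $\prod_k(1-z\lambda_k)^{-1}$.
\end{itemize}

\section{Analytical Results}\label{sec:res}

\subsection{The Best of All Tests}

The main theorem determines the unavoidable loss.

\begin{theorem}\label{thm:all}
With notation (N1), define
\[
\Delta=\frac kL\log\Big(2+\frac L{k^3}\Big),\qquad k=\min(n,L^{1/3}).
\]
There are positive constants $c_1,c_2,\alpha_0$, depending only on $\beta$, such that for all $\alpha\le\alpha_0$ and all $n\ge3$,
\[
c_1\Delta\le\I_n^*-1\le c_2\Delta .
\]
In particular, $\I_n^*-1\asymp(\log1/\alpha)^{-2/3}$ uniformly in $n\ge L^{1/3}$. If $n\to\infty$ and $n=o(L^{1/3})$, then
\[
\I_n^*-1=(1+o(1))\,\frac n{2L}\log\frac L{n^3}.
\]
The same statements hold if $[0,\infty)^n$ is replaced by $\mathbb R^n$ in the definition of $\D$.
\end{theorem}

\subsection{The Best GOF Test}

Within the GOF family the loss does not vanish. The next theorem identifies it.

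\begin{theorem}\label{thm:gof}
Let $\alpha\to0$, and let $n\ge2$ vary so that $\log n=o(L)$. With notation (N1) and (N2), put $m=\min(n,\lfloor L/\log n\rfloor)$.
\begin{enumerate}
\item[(i)] Every GOF test of level $\alpha$ has $\I\ge(1-o(1))H_m$.
\item[(ii)] Every test that rejects whenever $\BJ>L+\log n$ has $\I\le(1+o(1))H_m$.
\end{enumerate}
In particular, the B-J test has $\I=(1+o(1))H_m$ and is asymptotically minimax among GOF tests.
\end{theorem}

The other tests that share the detection boundary behave very differently.

\begin{theorem}\label{thm:phi}
Let $\alpha\to0$, $n\ge3$ and $\log n=o(L)$, and fix $s$. The $\phi$-divergence test has $\I=(1+o(1))n$ if $s>1$. If $s<1$, it has $\I=\infty$ for all small $\alpha$.
\end{theorem}

Table \ref{tab} collects the results.

\begin{table}[h]
\centering
\caption{Inflation factors as $\alpha\to0$. The last three rows assume $\log n=o(L)$.}\label{tab}
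\begin{tabular}{ll}
\toprule
Test & Inflation factor\\
\midrule
Best of all tests & $1+\Theta(\Delta)$\\
B-J, and the best GOF test & $(1+o(1))H_m\le(1+o(1))\log\log(1/\alpha)$\\
$HC^{2004}$, and all $s>1$ & $(1+o(1))\,n$\\
Reverse B-J, $HC^{2008}$, and all $s<1$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

Exact p-values of B-J are computed by recursion \cite{ZJW,Mosc}. The same factor can be reached without one.

\begin{theorem}\label{thm:closed}
For weights $w_k\ge0$ with $\sum_{k=1}^nw_k=1$, define the GOF statistic
\[
S_w=\max_{1\le i\le n}\ \sum_{k=1}^iw_k\frac{\binom ik}{\binom nk\,p_{(i)}^k}.
\]
For every $n$, $1/S_w$ is exactly uniform on $(0,1)$ under $H_0$. If $w_k=1/n$, the test $\{S_w>1/\alpha\}$ has $\I=(1+o(1))H_m$ in the setting of Theorem \ref{thm:gof}.
\end{theorem}

The case $w_1=1$ of the null law is the identity of Daniels \cite{Daniels} and Simes \cite{Simes}. A single $w_k=1$ gives Sarkar's generalization \cite{Sarkar}. The weights are introduced by the method of mixtures of Robbins and Siegmund \cite{RS}.

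\section{Discussion}\label{sec:disc}

At stringent levels, tests with the same detection boundary can need very different numbers of subjects. HC becomes essentially the minimum p-value test, and its worst case is many equal signals. The worst case of B-J is a graded pattern $\theta_i\propto i^{-1/2}$. The proof shows that this pattern defeats even a GOF test whose boundary is tuned to it. So the gap between the first two rows of Table \ref{tab} comes from using one order statistic at a time.

The results have limits. They assume independent normal statistics. They are asymptotic in $\alpha$, and we have not evaluated the constants or run simulations, so they do not certify a gain at a particular level. Theorems \ref{thm:gof} and \ref{thm:phi} require $\log n=o(L)$. Finally, the test behind Theorem \ref{thm:all} is a benchmark: we give no efficient algorithm for it.

\appendix
\section{Proofs}

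Throughout, $L$ is large. The letter $C$ denotes constants that may depend on $\beta$ and on parameters fixed in advance, but not on $n$, $\alpha$ or $\theta$. We use five published results.
\begin{itemize}
\item[(F1)] Under $N(0,I_n)$, $\|T_tg\|_q\le\|g\|_p$ if $1<p\le q\le1+e^{2t}(p-1)$ \cite{Nelson}.
\item[(F2)] For convex $A$, $P_\theta(A)$ is log-concave in $\theta$ \cite{Prekopa}.
\item[(F3)] For every test of $H_0$ there is a test with convex acceptance region, no larger size, and no smaller power at any $\theta\ne0$ \cite{Birnbaum,MT}.
\item[(F4)] If $F$ is $M$-Lipschitz and $P(F(Z)\ge y)\ge\Phi(x)$, then $P(F(Z)\ge y-Mt)\ge\Phi(x+t)$ for $t\ge0$ \cite{Borell}.
\item[(F5)] For a uniform permutation $\pi$ and increasing $g_i\ge0$, $E\prod_ig_i(\theta_{\pi(i)})\le\prod_iEg_i(\theta_{\pi(i)})$ \cite{JP}.
\end{itemize}
Since $E_0\Lambda_\theta^2=Ee^{\langle\theta,\pi\theta\rangle}$, (F5) gives
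\begin{equation}\label{eq:second}
\log E_0\Lambda_\theta^2\le\frac1n\sum_{i,j}(e^{\theta_i\theta_j}-1),\qquad\theta\in[0,\infty)^n.
\end{equation}
For any likelihood ratio $\Lambda=dP/dP_0$, the test $\{\Lambda\ge1/\alpha\}$ has level $\alpha$. Also, any test $\psi$ of size at most $\alpha'$ satisfies
\begin{equation}\label{eq:np}
E_P\psi\le\eta+P(\Lambda\ge\eta/\alpha'),\qquad\eta>0.
\end{equation}
If $\theta$ has at most $J$ distinct permutations, the Bonferroni inequality and the Neyman-Pearson lemma give
\begin{equation}\label{eq:bonf}
\Phi(\|\theta\|-z_{\alpha/J})\le\pi^*(\theta)\le\Phi(\|\theta\|-z_\alpha).
\end{equation}
The function $\pi^*$ is continuous, and the oracle has a convex acceptance region. By (F2), $r\D\subset\D$ for $r\ge1$. Hence if a value $c$ satisfies the condition in (\ref{eq:def}), so does every larger value. Call $\theta\in\mathbb R^n$ \emph{critical} if $\pi^*(\theta)=\beta$.

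\subsection{Proofs of the Main Theorems}

\subsubsection{Proof of Theorem \ref{thm:all}: upper bounds}

We allow means of both signs. Let $\eta=L^{-2}$ and let $\theta$ be critical. By (\ref{eq:np}),
\begin{equation}\label{eq:start}
P_\theta(\Lambda_\theta\ge\eta/\alpha)\ge\beta-\eta.
\end{equation}

\emph{Case $n\le R$.} By (\ref{eq:bonf}) with $J=n!$, $\|\theta\|^2\le3L$. Let $U=\sum_v\Lambda_v$, where $v$ runs over the nondecreasing vectors in $\mathbb Z^n$ with $\|v\|^2\le4L$. Their number satisfies
\[
E_0U\le e^{4n}\sum_ve^{-n\|v\|^2/L}\le e^{4n}h_n\big((e^{-nj^2/L})_{j\in\mathbb Z}\big).
\]
Lemma \ref{lem:h} with $\tau=3\sqrt{L/n}$ gives $\log E_0U\le L\Delta/2+Cn$.

Let $v$ be a nearest lattice point to $\theta$, so that $\Lambda_v\le U$. Joint convexity of $(x,y)\mapsto x^2/y$ gives $E_\theta[\Lambda_\theta/\Lambda_v]\le e^{\|\theta-v\|^2}\le e^n$. By (\ref{eq:start}) and Markov's inequality, the test $\{U\ge\eta^2e^{-n}/\alpha\}$ has power at least $\beta-2\eta$ at $\theta$. Its size is at most $\alpha e^B$, where
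\[
B=L\Delta/2+O(n+\log L).
\]
Here $n+\log L=O(L\Delta)$, so Lemma \ref{lem:cal} with $t=0$ and $p=2$ gives the bound $c_2\Delta$. If $n\to\infty$ and $n=o(R)$, then $n+\log L=o(L\Delta)$. Letting $p\to\infty$ slowly gives the bound $(1+o(1))\Delta/2$.

\emph{Case $n>R$.} Let $\delta=L^{-2/3}$, and take $\ell$ from Lemma \ref{lem:prior} and $U$ from Lemma \ref{lem:major}. For $X\sim N(e^\delta\theta,I_n)$ and an independent $Z$, put $X'=e^{-\delta}X+\sqrt{1-e^{-2\delta}}Z\sim N(\theta,I_n)$. With probability at least $\beta-3\eta$,
\[
e^{CR}U(X)\ge\prod_i(T_\delta\sqrt\ell)(X_i)^2\ge\eta^2\prod_i\ell(X_i')\ge\eta^3e^{-CR}\Lambda_\theta(X')\ge\eta^4e^{-CR}/\alpha.
\]
The first step is Lemma \ref{lem:major}. The second is Markov's inequality conditionally on $X$. The third is Markov's inequality with Lemma \ref{lem:iid}, and the last is (\ref{eq:start}).

Thus thresholding $U$ gives a test of size at most $\alpha e^{CR}$ with power at least $\beta-3\eta$ at $e^\delta\theta$, for every critical $\theta$. Lemma \ref{lem:cal} with $t=\delta$ and $p=2$ gives $\I_n^*\le1+CL^{-2/3}$. \qed

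\subsubsection{Proof of Theorem \ref{thm:all}: lower bounds}

All alternatives used here are nonnegative. Suppose that $\psi$ has level $\alpha$ and satisfies the condition in (\ref{eq:def}) with some $c\ge1$. Averaging over permutations, we may assume that $\psi$ is symmetric.

\medskip
\emph{Case $\log n\le L^{2/3}$.} Fix $\epsilon\in(0,1/20]$, and then a sufficiently small $\kappa\le\epsilon^2$. Put
\[
m=\min(n-1,\lfloor\kappa R\rfloor)\ge2,\qquad Q=\lfloor\epsilon\sqrt{L/m^3}\rfloor .
\]
By taking $\kappa$ small, we make $Q$ exceed any given constant and ensure $Qm\ge5R$.

For $\omega\in\{1,\dots,Q\}^m$, let $v_j=Q(m+j)+\omega_j$ for $j\le m$ and $v_j=0$ for $j>m$. Then $\|v\|\le3\epsilon\sqrt L$, so $\pi^*(v)<\beta$. Choose $s_\omega>0$ such that $\theta^\omega=v+s_\omega\mathbf1$ is critical. The test based on $\bar X$ shows that $\sqrt ns_\omega\le z_\alpha+\zeta$. Hence $\|\theta^\omega\|\le(1+3\epsilon)\sqrt{2L}$.

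We first select many distinguishable $\omega$. Let $Y\in\mathbb R^{m+1}$ consist of the $m$ largest $X_i$ in increasing order, followed by the mean of the others. Put
\[
y_\omega=c\,(v_1+s_\omega,\dots,v_m+s_\omega,s_\omega),\qquad\rho^2=4(m+\log L).
\]
Let $X=c\theta^\omega+Z$. If $\max_i|Z_i|\le2R$, the first $m$ coordinates are the largest. Sorting is a Euclidean contraction, so
\[
P(\|Y-y_\omega\|>\rho)\le2ne^{-2R^2}+P(\chi^2_{m+1}>\rho^2)\le2/L.
\]
If $\|y_{\omega'}-y_\omega\|\le2\rho$, then $\|\omega'-\omega+t\mathbf1\|\le3\rho$ for some integer $|t|\le2\rho+1$. By a volume bound, at most $C\rho(C\rho/\sqrt m)^m$ vectors $\omega'$ have this property. So a maximal set $\Omega$ whose points $y_\omega$ are more than $2\rho$ apart satisfies
\[
\log|\Omega|\ge(1-\epsilon)\,m\log Q.
\]
Indeed, the loss from $m\log Q$ is $O(m)$, with an absolute constant, if $m\ge\log L$. Otherwise it is $O(m\log\log L)$, while $\log Q\sim\frac12\log L$.

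The events $\{\|Y-y_\omega\|\le\rho\}$, $\omega\in\Omega$, are symmetric and disjoint. The restriction of $\psi$ to one of them has size at most $\alpha/|\Omega|$. Let $\theta$ be the corresponding $\theta^\omega$, and put $F_c(Z)=\log\Lambda_{c\theta}(c\theta+Z)$. By (\ref{eq:np}) with $\eta=L^{-1/2}$,
\[
P\big(F_c\ge L+\log|\Omega|-\tfrac12\log L\big)\ge\beta-2/L-L^{-1/2}.
\]

Next we compare $F_c$ with $F_1$. The exponents in $\Lambda_{c\theta}(c\theta+Z)$ are $c^2(\langle\pi\theta,\theta\rangle-\|\theta\|^2/2)+c\langle\pi\theta,Z\rangle$. There are at most $n^m\le e^{\kappa L}$ distinct vectors $\pi\theta$. So with probability at least $1-1/L$,
\[
F_c-F_1\le(c^2-1)\|\theta\|^2/2+(c-1)\|\theta\|\sqrt{3\kappa L}\le(1+9\epsilon)(c^2-1)L.
\]
The function $F_1$ is $\|\theta\|$-Lipschitz. Applying (F4) with $t=CL^{-1/2}$ gives
\[
P\big(F_1\ge L+\log|\Omega|-\tfrac12\log L-(1+9\epsilon)(c^2-1)L-C\big)>\beta.
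\]
But $P(F_1\ge L)\le\pi^*(\theta)=\beta$. Therefore
\[
(1+9\epsilon)(c^2-1)L\ge(1-\epsilon)\,m\log Q-\tfrac12\log L-C.
\]
Since $m\ge2$, we have $m\log Q\ge(1-o(1))\log L$. The right side is thus at least $\frac13m\log Q$, which is of order $L\Delta$. If $n\to\infty$ and $n=o(R)$, then $m\log Q\sim L\Delta/2$ and $\log L=o(L\Delta)$. Letting $\epsilon\to0$ gives the sharp constant.

\medskip
\emph{Case $\log n>L^{2/3}$.} Fix a large constant $D$ and then a small $\epsilon>0$. We show that $c=1+\epsilon L^{-2/3}$ is impossible.

Let $m=\lfloor R/(100D)\rfloor$, and let $\omega$ be uniform on $\{0,1\}^m$. Put $\mu_j=D(2j-\omega_j)\le R/50\le\sqrt{\log n}/50$. Let $v=v^\omega$ have $N_j=\lfloor D\sqrt ne^{-\mu_j^2/2}\rfloor$ coordinates equal to $\mu_j$ for each $j\le m$, and zeros elsewhere. Then $\sqrt n\bar v=O(1)$.

For $r\in\{1,c\}$, let $P^r_\omega$ have likelihood ratio $\Lambda_{rv}$, and let $f=\ell\varphi$ be its one-dimensional marginal. Then
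\[
V:=n\int(\ell-1)^2\varphi=\sum_{j,k}\frac{N_jN_k}n(e^{r^2\mu_j\mu_k}-1)=D^2m\{1+O(\epsilon+e^{-D^2/2})+o(1)\},
\]
with an absolute implied constant. Since $\|\ell-1\|_{L^3(\varphi)}\le n^{-0.4}$, we have $n\KL(f\|\varphi)=V/2+o(1)$. The trace in Lemma \ref{lem:hn} is at most $\sum_ie^{r^2v_i^2}/\#\{i:v_i=0\}=1+o(1)$. Hence $0\le\KL(P^r_\omega\|f^{\otimes n})\le\log2$. Adding these two divergences, and choosing $D$ and $\epsilon$ suitably, gives
\begin{equation}\label{eq:kl}
|\KL(P^r_\omega\|P_0)-D^2m/2|\le m/200.
\end{equation}

With $\nu=2Dj$, consider the statistic $n^{-1/2}e^{-\nu^2/2}\sum_i(e^{\nu X_i-\nu^2/2}-1)$. Under $P^c_\omega$ its variance is at most $2$, and its mean is
\[
\sum_kn^{-1/2}N_ke^{-\nu^2/2}(e^{c\nu\mu_k}-1).
\]
This mean is at least $D/2$ if $\omega_j=0$ and at most $1$ if $\omega_j=1$. So $\omega_j$ can be recovered with error probability $O(D^{-2})$. By Fano's inequality and the independence of the $\omega_j$, the mutual information between $\omega$ and $X$ is at least $m/2$. Thus the average $\bar P$ of the $P^c_\omega$ satisfies
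\begin{equation}\label{eq:klmix}
\KL(\bar P\|P_0)\le D^2m/2+m/200-m/2.
\end{equation}

Now add a common shift. Define $\sigma\sim\sqrt{2L}$ by $\sigma/2+(D^2m/2-m/50-L)/\sigma=\zeta$. Let $\theta^\omega=v^\omega+s_\omega\mathbf1$, where $s_\omega>0$ makes the average coordinate equal to $\sigma/\sqrt n$.

Consider either the permutation mixture of one $\theta^\omega$, with $r=1$, or the mixture of all permutations of all $c\theta^\omega$, with $r=c$. Under this mixture, its log likelihood ratio is $r^2\sigma^2/2+r\sigma\xi+W$. Here $\xi$ is standard normal and independent of $W$, the log likelihood ratio of $X-\bar X\mathbf1$. The shift does not affect $W$. By (\ref{eq:second}) and convexity, $Ee^W\le e^{Cm}$. Also $Ee^{-W}=1$, so $EW^2\le Cm^2$. By Taylor's formula, the log likelihood ratio exceeds $y$ with probability
\begin{equation}\label{eq:taylor}
\Phi\Big(\frac{r\sigma}2+\frac{EW-y}{r\sigma}\Big)+O(L^{-1/3}).
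\end{equation}

For $r=1$, $EW=\KL(P^1_\omega\|P_0)-n\bar v^2/2\ge D^2m/2-m/100$ by (\ref{eq:kl}). At $y=L$ the argument of $\Phi$ is at least $\zeta+m/(100\sigma)$. Since $m/\sigma\asymp L^{-1/6}$, every $\theta^\omega$ lies in $\D$.

For $r=c$, $EW$ is at most the right side of (\ref{eq:klmix}). At $y=L-\log L$ the argument of $\Phi$ is at most $\zeta-m/(3\sigma)+2\epsilon L^{-1/6}\le\zeta-m/(4\sigma)$. By (\ref{eq:np}) with $\eta=1/L$ and (\ref{eq:taylor}), the average power of $\psi$ at the points $c\theta^\omega$ is below $\beta$. This is a contradiction. \qed

\subsubsection{Proof of Theorem \ref{thm:gof}}

Passing to subsequences, assume that $n$ is constant or that $n\to\infty$. In the latter case $m\to\infty$. Fix $\epsilon\in(0,1/4)$.

\emph{Part (i).} Take $k=n$ in the first case and $k=\lceil m/\log m\rceil$ in the second. Then $H_k\sim H_m$ and $k\log n=o(L)$. Choose $M\to\infty$ with $M\ge2\sqrt{\log n}$ and $kM^2=o(L)$. Let $\theta_i^2=(2+\epsilon)L/(iH_k)$ for $i\le k$, and $\theta_i=0$ otherwise. By (\ref{eq:bonf}) with $J=n^k$, $\theta\in\D$.

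Put $\vartheta=c\theta$ with $c^2=(1-\epsilon)H_k$, and let $X=\vartheta+Z$. The event $\mathcal B=\{\max_j|Z_j|\le M\}$ has probability tending to one. On $\mathcal B$, the $i$th largest coordinate of $X$ is within $M$ of $\vartheta_i$. It is therefore unchanged when $\vartheta$ is replaced by
\[
\vartheta^{(i)}_j=\min(\vartheta_j,\vartheta_i+3M)\,1\{\vartheta_j\ge\vartheta_i-3M\}.
\]
For $i>k$, $\|\vartheta^{(i)}\|^2\le9kM^2=o(L)$. For $i\le k$ we have $M=o(\vartheta_k)$, so
\[
\|\vartheta^{(i)}\|^2\le(2+\epsilon)(1-\epsilon)L\,\frac{(\vartheta_i+3M)^2}{(\vartheta_i-3M)^2}\le(2-\epsilon)L.
\]
Each event $\{p_{(i)}\in A_i\}$ has null probability at most $\alpha$. By the Neyman-Pearson lemma at each $\vartheta^{(i)}$, the power at $\vartheta$ is at most
\[
P(\mathcal B^c)+n\Phi\big(\sqrt{(2-\epsilon)L}-z_\alpha\big)\to0.
\]

\emph{Part (ii).} Let $L'=L+\log n$ and $c^2=(1+4\epsilon)H_m$. Let $\vartheta=c\theta$ with $\vartheta_1\ge\dots\ge\vartheta_n\ge0$. Assuming $P_\vartheta(\BJ>L')<\beta$, we show that $\theta\notin\D$.

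Let $N(x)=\#\{i:X_i>x\}$ and $\nu_0=n\bP(x)$. If $N(x)\ge j>\nu_0$, then
\begin{equation}\label{eq:bj}
\BJ\ge j\log\frac j{\nu_0}-j+\nu_0\ge\max\Big\{j\log\frac j{e\nu_0},\ \frac{(j-\nu_0)^2}{2j}\Big\}.
\end{equation}
Choose $C_0$ with $\bP(C_0)\le\epsilon(1-\beta)$. By Markov's inequality, $N(\vartheta_i-C_0)\ge(1-\epsilon)i$ with probability at least $\beta$. The first term of the maximum in (\ref{eq:bj}) then forces
\begin{equation}\label{eq:top}
\vartheta_i\le\sqrt{\frac{2L'}{(1-\epsilon)i}}+C\sqrt{\log(en/i)}.
\end{equation}
Since $\operatorname{Var}N(x)\le EN(x)$, Chebyshev's inequality and the second term force $EN(x)-\nu_0\le C(\sqrt{\nu_0L}+L)$. Take $x=0$, noting that $\min(n,L)\le\sqrt{nL}$, and then take $x=\vartheta_i$. For some constant $C_1$ this gives
\begin{equation}\label{eq:rest}
\sum_i\min(\vartheta_i,1)\le C_1\sqrt{nL},\qquad e^{\vartheta_i^2/4}\le\frac{C_1\sqrt{nL}}i\quad\text{if }\vartheta_i\ge1,\ i\ge C_1L.
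\end{equation}

Let $k=n$ if $n\le2m$, and $k=m$ otherwise. Split $\theta$ into its first $k$ coordinates $\theta'$ and the rest $\theta''$. We have $H_k\sim H_m$ and $k\log(en)=o(LH_m)$. So (\ref{eq:top}) yields $\|\theta'\|^2\le2L/(1+\epsilon)$.

Suppose that $n>2m$. Then $c\to\infty$, and $\vartheta_i\le C\sqrt{\log n}$ for $i>m$. We claim that
\[
\Sigma:=\sum_{i>m}\vartheta_ie^{\vartheta_i^2/(2c^2)}\le C\sqrt{nL}.
\]
The terms with $\vartheta_i<1$ are covered by (\ref{eq:rest}). A term with $\vartheta_i\ge1$ and $i\ge C_1L$ has $i\le C_1\sqrt{nL}$ and is at most $Ce^{\vartheta_i^2/8}\le C(\sqrt{nL}/i)^{1/2}$. These terms also sum to $O(\sqrt{nL})$.

It remains to treat $i<C_1L$. If $n\ge L^2$, each term is at most $n^{1/4}$, which suffices. If $n<L^2$, then $c^2\ge\frac14\log n$, so the exponentials are bounded. By (\ref{eq:top}), the sum is then at most $C\sum_{i\le\min(n,C_1L)}(\sqrt{L/i}+\sqrt{n/i})\le C\sqrt{nL}$. This proves the claim.

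Now apply (\ref{eq:second}) in dimension $n-m$, with $e^{xy}-1\le xye^{(x^2+y^2)/2}$. It gives $\log E_0\Lambda_{\theta''}^2\le2\Sigma^2/(nc^2)=o(L)$. If $n\le2m$, set $\Lambda_{\theta''}=1$.

A symmetric level-$\alpha$ test $\psi$ has power $E_0[\psi\Lambda'\Lambda_{\theta''}]$ at $\theta$, where $\Lambda'$ is the ordinary likelihood ratio of the first $k$ coordinates. By H\"older's inequality with $p=1+\epsilon/2$, this power is at most
\[
\alpha^{1-1/p}e^{(p-1)\|\theta'\|^2/2}\|\Lambda_{\theta''}\|_2\le\exp\Big\{\frac{\epsilon L}2\Big(\frac1{1+\epsilon}-\frac1{1+\epsilon/2}\Big)+o(L)\Big\}\to0.
\]
Hence $\theta\notin\D$. Finally, Chernoff's bound for each index gives $P_0(\BJ>L')\le ne^{-L'}=\alpha$, so (ii) applies to the B-J test. \qed

\subsubsection{Proof of Theorem \ref{thm:phi}}

For $s>1$, the statistic multiplied by $s(s-1)$ lies between $n^{-s}p_{(1)}^{1-s}-1$ and $p_{(1)}^{1-s}$. Also $u\le P_0(p_{(1)}<u)\le nu$. So the rejection region lies between two regions $\{p_{(1)}<u\}$ with $\log u=-L+O(\log n)$. Both have the form $\{\max_iX_i>(1+o(1))\sqrt{2L}\}$, and $\max_i|Z_i|=o_P(\sqrt L)$.

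Every $\theta\in\D$ has $\max_i\theta_i\ge(z_\alpha+\zeta)/\sqrt n$ by (\ref{eq:bonf}). The constant vector with this value belongs to $\D$. Hence $\I=(1+o(1))n$.

For $s<1$, $K_s(x,0)$ has derivative $(1-x)^{s-1}/(1-s)\ge1/(1-s)$. It follows from the formula for $K_s$ that $K_s(2/n,y)>K_s(1/n,0)$ for $y\le n^{-C}$. Since $P_0(p_{(2)}\le n^{-C})\ge n^{-2C}>\alpha$, the critical value is at least $K_s(1/n,0)$. So the rejection region has the form $\bigcup_{i\ge2}\{p_{(i)}<u_i\}$.

Let $q_i$ be the probability that at least $i-1$ of $n-1$ uniform variables fall below $u_i$. Then $q_i\le nu_i$ and $u_iq_i\le\alpha$, so $q_i\le\sqrt{n\alpha}$. The power at $(\mu,0,\dots,0)$ is at most $n\sqrt{n\alpha}\to0$ for every $\mu$. This vector lies in $\D$ for large $\mu$, so $\I=\infty$. \qed

\subsubsection{Proof of Theorem \ref{thm:closed}}

As $t$ decreases from $1$, the processes $1\{p_j<t\}/t$ are independent martingales under $H_0$. Let $N_t=\#\{j:p_j<t\}$. Averaging their products over subsets shows that
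\[
M_t=\sum_kw_k\binom{N_t}k\binom nk^{-1}t^{-k}
\]
is a martingale. It starts at $1$, jumps only downwards, is eventually $0$, and has supremum $S_w$. Optional stopping when it reaches $x>1$ gives $xP_0(S_w>x)=1$.

The comparison of factorial moments with Chernoff's bound is as in \cite{SSS}. For $t<i/n$,
\[
e^{nK_1(i/n,t)}=\sup_{\lambda\ge0}\frac{(1+\lambda)^i}{(1+\lambda t)^n}\le\max_{0\le k\le i}\frac{\binom ik}{\binom nkt^k}.
\]
So for $w_k=1/n$ we have $S_w\ge e^{\BJ}/n$ whenever $\BJ>0$. Theorem \ref{thm:gof} applies. \qed

\subsection{Fundamental Lemmas and Proofs}

\begin{lemma}\label{lem:h}
If $0\le\lambda_k\le1$ and $\sum_k\lambda_k\le\tau$, then for $0<\gamma<1$,
\[
\log h_m(\lambda)\le m\log(1+\tau/m)+\tau\log(1+m/\tau)\le\frac{m^\gamma\tau^{1-\gamma}}{\gamma(1-\gamma)}.
\]
If $\lambda_0=1$, then also $h_m(\lambda)\le\prod_{k\ne0}(1-\lambda_k)^{-1}$.
\end{lemma}

\begin{proof}
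For $0<z<1$, convexity in $\lambda_k$ gives $h_m\le z^{-m}\prod_k(1-z\lambda_k)^{-1}\le z^{-m}(1-z)^{-\tau}$. Take $z=m/(m+\tau)$, and use $\log(1+y)\le y^q/q$ for $0<q\le1$. For the last claim, $h_m(\lambda)=\sum_{j\le m}h_j((\lambda_k)_{k\ne0})$.
\end{proof}

The next lemma is essentially due to Han and Niles-Weed \cite{HN}. We recall the argument in the form that we need.

\begin{lemma}\label{lem:hn}
Let $f_1,\dots,f_m$ be positive densities with average $f$. Let $\bar f$ be the average of $\prod_if_{\pi(i)}(x_i)$ over permutations. Then $\int\bar f^2/f^{\otimes m}\le h_m(\lambda)$ for some $\lambda_k\in[0,1]$, one of which is $1$, with sum (the trace)
\[
\tau=\int\frac{\sum_if_i^2}{\sum_if_i}\le\int\max_if_i.
\]
In particular, $\int\bar f^2/f^{\otimes m}\le2$ if $\tau\le3/2$.
\end{lemma}

\begin{proof}
The integral equals $m^m\operatorname{per}(A)/m!$, where $A_{ij}=m^{-1}\int f_if_j/f$. This matrix is positive semidefinite and doubly stochastic, with trace $\tau$. Let $\lambda$ be its eigenvalues, and let $\xi$ be complex normal with covariance $A$. By Wick's formula and the AM-GM inequality,
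\[
\operatorname{per}(A)=E\prod_i|\xi_i|^2\le m^{-m}E\|\xi\|^{2m}=m^{-m}m!\,h_m(\lambda).
\]
The last claim follows from Lemma \ref{lem:h}.
\end{proof}

The following lemma bounds all product functions at once by projecting on symmetric tensors. That device is used in finite dimension in quantum information theory \cite{CKR}.

\begin{lemma}\label{lem:det}
Let $S_1,S_2,\dots$ be Hilbert-Schmidt operators from Hilbert spaces into $L^2(\varphi)$, with $D=\sum_r\log\det(I+S_rS_r^*)<\infty$. There is a function $U\ge0$ on $\mathbb R^n$ with $E_0U\le e^D$ such that each $g=1+\sum_rS_r\xi_r$ with $\sum_r\|\xi_r\|^2<\infty$ satisfies
\[
\prod_{i=1}^ng(x_i)^2\le\Big(\|g\|^2+\sum_r\|\xi_r\|^2\Big)^nU(x)\quad\text{for almost every }x.
\]
\end{lemma}

\begin{proof}
Let $S\xi=\sum_rS_r\xi_r$, and let $\Pi$ project on the orthogonal complement of the constants. Let $(\nu_k,e_k)_{k\ge1}$ be the nonzero eigenvalues and orthonormal eigenfunctions of $\Pi SS^*\Pi$. For positive operators, $\det(I+A+B)\le\det(I+A)\det(I+B)$. Hence $\prod_k(1+\nu_k)\le\det(I+SS^*)\le e^D$.

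Put $e_0=1$, $\lambda_0=1$ and $\lambda_k=\nu_k/(1+\nu_k)$. The singular value decomposition of $\Pi S$ gives $g=\sum_{k\ge0}g_ke_k$ with $\sum_{k\ge1}g_k^2/\nu_k\le\|\xi\|^2$. So $y=(g_k/\sqrt{\lambda_k})_{k\ge0}$ has $\|y\|^2\le\|g\|^2+\|\xi\|^2$.

Let $\Psi(x)=(\sqrt{\lambda_k}e_k(x))_{k\ge0}$, which lies in $\ell^2$ almost everywhere. Define $U(x)$ as the squared norm of the projection of $\Psi(x_1)\otimes\dots\otimes\Psi(x_n)$ on the symmetric tensors. Since $\prod_ig(x_i)=\langle y^{\otimes n},\bigotimes_i\Psi(x_i)\rangle$, the stated inequality is Cauchy-Schwarz.

Finally, $E_0U$ is the trace of $\operatorname{diag}(\lambda)^{\otimes n}$ on the symmetric tensors. This equals $h_n(\lambda)$, which is at most $\prod_{k\ge1}(1+\nu_k)$ by Lemma \ref{lem:h}.
\end{proof}

\begin{lemma}\label{lem:cal}
Let $\eta=L^{-2}$, $t,B\ge0$, $p\ge2$ and $B'=B+2p\log L<L$. Suppose that a test $\psi_0$ has size at most $\alpha e^B$, and power at least $\beta-3\eta$ at $e^t\theta$ for every critical $\theta$. Then some level-$\alpha$ test has power at least $\beta$ at $c\theta$ whenever $\pi^*(\theta)\ge\beta$, where
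\[
c^2=e^{2t}\Big(1+\frac p{p-1}\,\frac{B'}{L-B'}\Big)(1+C\eta).
\]
\end{lemma}

\begin{proof}
Let $e^{2s}$ be the middle factor and $q=1+e^{2s}(p-1)$, so that $q/p=L/(L-B')$. By (F1), the test $\{T_s\psi_0\ge\eta\}$ has size at most $\eta^{-q}(\alpha e^B)^{q/p}=\alpha$. For critical $\theta$, its power at $e^{s+t}\theta$ is at least $\beta-4\eta$.

Replace it by the test given by (F3), and let $A(r)$ be the acceptance probability at $re^{s+t}\theta$. By (F2), $A(r)\le A(1)\{A(1)/A(0)\}^{r-1}$ for $r\ge1$. Here $A(0)\ge1-\alpha$ and $A(1)\le1-\beta+4\eta$. So $A(r)\le1-\beta$ for all $r\ge1+C\eta$. By continuity, every vector with $\pi^*\ge\beta$ is a critical vector multiplied by a factor of at least one.
\end{proof}

In the remaining lemmas, define $a\ge0$ and $b$ by
\[
n\bP(a)=\min(L^2,n/2),\qquad b=a+2\sqrt{\log L}.
\]
We use $\bP(x+s)\le\bP(x)e^{-s^2/2}$ for $x,s\ge0$. In particular, $n\bP(b+s)\le e^{-s^2/2}$.

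\begin{lemma}\label{lem:prior}
Let $\theta$ be critical, and let $G$ be the empirical distribution of its coordinates. Put $f=\int\varphi_\mu\,dG$, $\ell=f/\varphi$, $u=\sqrt f-\sqrt\varphi$ and $d^2=\int u^2$. Write $\ell=\ell_0+\ell_1$ for the contributions of $|\mu|\le1$ and $|\mu|>1$.
\begin{enumerate}
\item[(i)] $nd^2\le2L$ and $n\int_{|x|>a}f\le8L^2$.
\item[(ii)] For $s\ge\log L$, at most $20L/s^2$ coordinates have $|\theta_i|>b+s$.
\item[(iii)] $\int\min(\mu^2,1)\,dG\le Cd$, and $|(\ell_0-1)^{(r)}(x)|\le Cde^{2|x|}$ for $0\le r\le4$.
\item[(iv)] If $a>0$, then $|\ell-1|+|\ell_0-1|+\ell_1\le CL^{-1/2}e^{-(a-|x|)^2/4}$ on $[-a,a]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The symmetric test $\{\prod_i\ell(X_i)\ge1\}$ has size at most $(1-d^2/2)^n$. Its type II error is at most $\prod_iE_{\theta_i}\ell^{-1/2}$, which has the same bound by the AM-GM inequality. If $nd^2>2L$, both errors are below $\alpha$, contradicting $\pi^*(\theta)=\beta$. The second bound follows from $f\le2u^2+2\varphi$.

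(ii) Suppose that there are $k\ge1$ such coordinates. Reject when at least $k/2$ of the $|X_i|$ exceed $b+s/2$. The size is at most $(2e^{-s^2/8})^{k/2}\le e^{-ks^2/20}$. By Markov's inequality, the power is at least $1-2\bP(s/2)>\beta$. Hence $ks^2/20\le L$.

(iii) If $|g|\le1$, then $|\int g(f-\varphi)|\le2d$. Under $\varphi_\mu$, the functions $e^{-x^2/2}$ and $\sin x$ have means $2^{-1/2}e^{-\mu^2/4}$ and $e^{-1/2}\sin\mu$. The first gives the integral bound. The second then gives $|\int_{|\mu|\le1}\mu\,dG|\le Cd$. For $|\mu|\le1$, the function $e^{\mu x-\mu^2/2}-1-\mu x$ and its first four derivatives are $O(\mu^2e^{2|x|})$. Integrating proves the claim.

(iv) The function $\ell$ is convex, so $\ell\ge\ell(x)$ on one of the two half-lines starting at $x$. Hence $\sqrt{\ell(x)}-1\le e(x):=d/\sqrt{\bP(|x|)}$. By (iii), $\ell\ge\ell_0$ and $|\ell_0-1|\le Ce(x)$. By (i), $e(x)\le\sqrt{2/L}\,e^{-(a-|x|)^2/4}$ on $[-a,a]$.
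\end{proof}

\begin{lemma}\label{lem:iid}
For critical $\theta$, $E_\theta\big[\Lambda_\theta(X)/\prod_i\ell(X_i)\big]\le e^{CR}$.
\end{lemma}

\begin{proof}
Divide the coordinates into groups, and apply Lemma \ref{lem:hn} to the densities $\varphi_{\theta_i}$ in each group. Call the logarithm of the resulting bound the cost of the group.

The central group is $\{|\theta_i|\le a-1\}$ if $a\ge2$, and is empty otherwise. In its trace, the region $|x|>a$ contributes at most $2\bP(1)<0.32$. On $[-a,a]$ the integrand is at most $(\int_{|\mu|\le1}\varphi_\mu^2\,dG+\ell_1\varphi)/(\ell_0\varphi)$. Here $n\ge2L^2$, so $d\to0$. By Lemma \ref{lem:prior}(iii) and (iv), this region contributes at most
\[
(1+o(1))\Big(\int_{|\mu|\le1}e^{\mu^2}dG+\int_{-a}^a\ell_1\Big)\le1+o(1).
\]
So the cost is at most $\log2$.

The second group holds the remaining coordinates with $|\theta_i|\le b+\log L$. Each has $P(|X_i|>a)\ge\bP(2)$, so there are $O(L^2)$ of them by Lemma \ref{lem:prior}(i). Their means lie in two intervals of length $O(\log L)$, so the trace is $O(\log L)$. By Lemma \ref{lem:h}, the cost is $O(\log^2L)$.

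The other groups are $\{b+s<|\theta_i|\le b+2s\}$ for $s=2^j\log L$, $j\ge0$. Such a group has size at most $20L/s^2$ and trace at most $Cs$. Use Lemma \ref{lem:h} with $\gamma=1/4$ for $s\le R$ and $\gamma=1/2$ for $s>R$. The total cost is at most
\[
C\sum_{s\le R}(Ls)^{1/4}+C\sum_{s>R}(L/s)^{1/2}\le CR.
\]

Let group $g$ have size $m_g$ and average density $f_g$. Let $F$ be the symmetrization of $\bigotimes_gf_g^{\otimes m_g}$. Joint convexity of $x^2/y$ gives $\int(\Lambda_\theta\varphi^{\otimes n})^2/F\le e^{CR}$.

Now $F$ is the law of a sample from $f^{\otimes n}$ conditioned on having group counts $m_g$. With $q(k)=e^{-k}k^k/k!$, these counts have probability $\prod_gq(m_g)/q(n)$. The function $q$ decreases, so the central factor divided by $q(n)$ is at least one. There are $O(\log L)$ other nonempty groups, each with $q(m_g)\ge1/(e\sqrt{m_g})\ge1/(CL)$. Hence $f^{\otimes n}\ge e^{-C\log^2L}F$, and the lemma follows.
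\end{proof}

\begin{lemma}\label{lem:major}
Let $\delta=L^{-2/3}$. There is a function $U\ge0$, depending only on $n$ and $L$, with $E_0U\le e^{CR}$ such that for every critical $\theta$,
\[
\prod_i(T_\delta\sqrt\ell)(x_i)^2\le e^{CR}U(x)\quad\text{for almost every }x.
\]
\end{lemma}

\begin{proof}
Note that $R=\delta^{-1/2}=\delta L$. Identify $L^2(\varphi)$ with $L^2(\mathbb R)$ through multiplication by $\sqrt\varphi$, and write $T$ for $T_\delta$ on either space. Then $g=T\sqrt\ell$ corresponds to $\sqrt\varphi+Tu$. We shall split $u$ into pieces and apply Lemma \ref{lem:det}.

\emph{Step 1: the norm removed by smoothing.} Put $\mathcal E=1-\|g\|^2$ and $\Gamma=\mathcal E+\delta d^2$. If $u_k$ are the Hermite coefficients of $u$, then
\[
\mathcal E=\sum_k(1-e^{-2\delta k})u_k^2\ge\tfrac12\sum_k\min(1,\delta k)u_k^2.
\]
Split $u=u_-+u_+$ into degrees $k\le1/\delta$ and $k>1/\delta$. The harmonic oscillator identity $\int\{(u_-')^2+x^2u_-^2/4\}=\sum_{k\le1/\delta}(k+\frac12)u_k^2$ gives
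\begin{equation}\label{eq:gain}
\delta\int\{(u_-')^2+(1+x^2)u_-^2\}+\int u_+^2\le C\Gamma,\qquad\text{and hence}\quad\int wu^2\le C\Gamma,
\end{equation}
where $w(x)=\min\{1,\delta(1+x^2)\}$.

\emph{Step 2: local smoothness.} For $J=[j,j+1)$, $j\in\mathbb Z$, let $J^+=[j-1,j+2]$. Let $W^k(J)$ be the $L^2$ Sobolev space of order $k$ on $J$. Call $J$ \emph{inner} if $J\subset\{|x|\le a-1\}$, and \emph{outer} if $J\subset\{|x|\ge a+1\}$. The remaining intervals, at most six, are \emph{edge} intervals.

Give $\mu$ its posterior law under the prior $G$ and the observation $x$, and put $Y=\mu-x$. Then $f^{(r)}(x)/f(x)$ is the mean of the $r$th Hermite polynomial of $Y$. By the chain rule and H\"older's inequality, for $r\le4$,
\[
|(\sqrt f)^{(r)}(x)|^2\le Cf(x)E(1+|Y|)^8\le Cf(x)E\cosh Y\le C\{f(x-1)+f(x+1)\}.
\]
The same holds for $\varphi$. So for every $J$,
\begin{equation}\label{eq:outer}
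\|u\|^2_{W^4(J)}\le C\int_{J^+}(u^2+\varphi).
\end{equation}

On inner intervals the term $\varphi$ is too large. There we write $u=(v-v_*)/2$, with $v=(\ell-1)\sqrt\varphi$ and $v_*=(\sqrt\ell-1)^2\sqrt\varphi$. By Lemma \ref{lem:prior}(i) and (iv),
\begin{equation}\label{eq:quad}
n\int_{-a}^av_*^2\le CL^{-1}nd^2\le C.
\end{equation}
Split $v=v_0+v_1$, where $v_1=\ell_1\sqrt\varphi$. Lemma \ref{lem:prior}(iii) gives $|v_0^{(r)}(x)|\le Cde^{-x^2/8}$ for $r\le4$. The function $v_1$ is a positive mixture of the functions $e^{-(x-2\mu)^2/4}$. Hence $|v_1^{(r)}(x)|\le C\{v_1(x-1)+v_1(x+1)\}$ for $r\le4$. On $[-a,a]$ we have $\ell\le4$, so $v_1\le3|u|+|v_0|$. Therefore, for inner $J$,
\begin{equation}\label{eq:inner}
\|v\|^2_{W^4(J)}\le C\int_{J^+}(u^2+d^2e^{-x^2/4}).
\end{equation}

\emph{Step 3: the decomposition.} Call an outer interval \emph{near} if it meets $[-b-1,b+1]$, and \emph{far} otherwise. There are $O(\sqrt{\log L})$ near intervals. The function $u$ is the sum of the following pieces $z_r$, each extended by zero. Each piece is assigned a Hilbert space and a weight $\kappa_r$, where $\kappa>0$ is a small constant.
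\begin{center}
\begin{tabular}{llll}
\toprule
Location & Piece $z_r$ & Space & Weight $\kappa_r$\\
\midrule
each inner $J$ & $v/2$ & $W^4(J)$ & $\kappa w(j)$\\
each far $J$ & $u$ & $W^4(J)$ & $\kappa w(j)$\\
each near $J$ & $u$ & $W^4(J)$ & $L^{-2}$\\
each edge $J$ & $u_-$ & $W^1(J)$ & $\kappa\delta$\\
each edge $J$ & $u_+$ & $L^2(J)$ & $\kappa$\\
union of inner $J$ & $-v_*/2$ & $L^2(\mathbb R)$ & $R$\\
\bottomrule
\end{tabular}
\end{center}
Let $\iota_r$ embed the $r$th space in $L^2(\mathbb R)$. Put $S_r=\kappa_r^{-1/2}T\iota_r$ and $\xi_r=\kappa_r^{1/2}z_r$. Then $g=1+\sum_rS_r\xi_r$, and the operators $S_r$ do not depend on $\theta$.

On $J^+$, the function $w$ is within a constant factor of $w(j)$. Combine (\ref{eq:gain})--(\ref{eq:inner}) with $n\bP(a)\le L^2$, $n\bP(b)\le1$ and $n\delta d^2\le2R$. For small $\kappa$ this gives
\[
n\sum_r\|\xi_r\|^2\le C\kappa n\Gamma+CR\le n\mathcal E+CR.
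\]
Hence $(\|g\|^2+\sum_r\|\xi_r\|^2)^n\le(1+CR/n)^n\le e^{CR}$.

\emph{Step 4: the determinants.} By piecewise polynomial approximation, the $i$th singular value of $W^k(J)\hookrightarrow L^2(J)$ is at most $Ci^{-k}$. By (F1) with $p=1+e^{-2\delta}$ and H\"older's inequality,
\[
q_j:=\|T1_J\|_{\mathrm{op}}^2\le\Big(\int_J\varphi\Big)^{\tanh\delta}\le Ce^{-\delta j^2/8}.
\]
So a piece in $W^k(J)$ has
\[
\log\det(I+S_rS_r^*)\le\sum_{i\ge1}\log(1+Cq_j\kappa_r^{-1}i^{-2k})\le C(q_j/\kappa_r)^{1/(2k)}.
\]
The first two rows of the table contribute at most $C\sum_j(e^{-\delta j^2/8}/w(j))^{1/8}\le C\delta^{-1/2}$. The third contributes $O(L^{1/4}\sqrt{\log L})$, and the fourth $O(\delta^{-1/2})$.

For the last two rows use $\log\det(I+A)\le\tr A$. On the diagonal, the kernel of $T^2$ equals the Ornstein-Uhlenbeck transition density at time $2\delta$, which is at most $C\delta^{-1/2}$. So the fifth row contributes $O(\delta^{-1/2})$. The sixth contributes at most $\tr(T^2)/R=1/\{R(1-e^{-2\delta})\}\le R$.

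The total is $O(R)$, and Lemma \ref{lem:det} completes the proof.
\end{proof}

\end{document}
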